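\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The price of not knowing the noise:\\ quasi-optimality is asymptotically minimax\\ for log-convex spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauer and Rei{\ss} proved that spectral cut-off with the quasi-optimality criterion is, on average, optimal up to a constant factor. We determine how small this factor can be made by any choice of the cut-off that does not know the noise variances. We work in their Gaussian model and assume that the variances of solution and noise are convex on a log-log scale, with exponents in a fixed range. In the small noise limit the minimax factor is an explicit number, equal to $1.0671\ldots$ for every sufficiently wide range. Unweighted quasi-optimality on one fixed grid attains it, in mean and in mean square, for all ranges at once. With known noise variances the factor is one, and without convexity it is unbounded as the range widens.
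\end{abstract}

\section{Introduction}

Suppose that an element $x$ of a Hilbert space is to be recovered from $y=Ax+\xi$, where $A$ is compact and neither the size nor the colour of the noise $\xi$ is known. A regularization method offers a sequence of reconstructions $\hat x^{(n)}$. The quasi-optimality criterion of \citet{TG} picks the one that changes least in the next step, that is, it minimizes $\|\hat x^{(n+1)}-\hat x^{(n)}\|$.

By the theorem of \citet{Bak}, no rule of this kind converges in the worst case over deterministic noise. \citet{BR} showed that the average case is different. They draw $x$ from a Gaussian prior, use spectral cut-off on a grid along which bias and variance change geometrically, and prove for moments $\alpha$ below a threshold that the selected index $n^*$ satisfies
\begin{equation}\label{eq:BR}
\E\big[\|\hat x^{(n^*)}-x\|^\alpha\big]^{1/\alpha}\le K\min_n\E\big[\|\hat x^{(n)}-x\|^\alpha\big]^{1/\alpha}.
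\end{equation}
The constant $K$ is not evaluated. It depends on the growth rates, on the grid and on a weight in the criterion. They also suggest that a two-step refinement may give better results. We ask how far $K$ can be lowered, by these or any other means of choosing the cut-off.

The answer is expressed through the function
\begin{equation}\label{eq:kappa}
\kappa(\rho):=\Big(\frac{1+\rho^2}{1+\rho}\,\rho^{-\rho/(1+\rho)}\Big)^{1/2},\qquad
\kappa_*:=\max_{\rho>0}\kappa(\rho)=1.0671\ldots
\end{equation}
We consider prior and noise variances that are convex on a log-log scale, with exponents in a fixed range. This nonparametric class contains all superpositions of power laws with such exponents. Our main result, Theorem \ref{thm:main}, says that over this class \emph{no rule has a smaller asymptotic worst-case constant than unweighted quasi-optimality}. The constant is at most $\kappa_*$, with equality once the range is wide enough. The lower bound holds for all moments and all randomized rules. The upper bound holds for moments below the size of the first block of the grid, which is at least three. Both also hold for the efficiency used by Bauer and Rei{\ss} in their simulations, where the error is compared with the best cut-off for the same realization.

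Two further lower bounds complete the picture. Without convexity, no rule has a constant that is uniform over all ranges (Proposition \ref{prop:noconv}). For white noise and exact power laws, no fixed choice of weight and grid lowers the worst case over the exponents below $\kappa_*$ (Theorem \ref{thm:weights}). Unlike \eqref{eq:BR}, our results are asymptotic, and they concern moderately ill-posed problems only.

The theory of quasi-optimality has been developed by \citet{BK} for averaged noise, by \citet{KN} under conditions on the noise, and by \citet{KPP} for coloured random noise. These works establish convergence and rates. \citet{RH} show that some local minimizer of the criterion is a good parameter. Closest to our setting after \citet{BR} is \citet[Theorem 2.3]{Jahn}. For power laws and white noise he compares a modified heuristic discrepancy principle with the best cut-off for each realization, up to a constant depending on the exponents. Asymptotic inefficiencies of other particular rules are studied by \citet{Lukas}, and many rules are compared numerically by \citet{BL}. For known noise, oracle inequalities with leading constant one are due to \citet{CGPT}. We know of no earlier result that identifies a heuristic rule as exactly minimax among all rules.

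Two of our tools are classical: lower bounds from two hypotheses \citep[Chapter 2]{Tsy}, and the comparison of a log-convex function with an exponential one, familiar from reliability theory \citep{BP}. The new ingredient is a pair of problems that generate the same data and both realize the worst case of quasi-optimality, in opposite directions.

Section \ref{sec:frame} fixes the setting and Section \ref{sec:analysis} states the results. Section \ref{sec:appl} works out the lower bound for a concrete operator, and Section \ref{sec:persp} lists open questions. All proofs are in Section \ref{sec:proofs}.

\section{The framework}\label{sec:frame}

\subsection{Observations and estimators}

We use the model of \citet{BR}. The operator $A$ is self-adjoint and positive definite, with eigenvalues $\lambda(k)$ and orthonormal eigenvectors $u_k$. The noise has independent centred Gaussian coordinates with standard deviations $\eps(k)>0$. After division by $\lambda(k)$ the observations are
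\[
\tilde x_k=x_k+\sigma(k)\xi_k,\qquad \sigma(k)=\eps(k)/\lambda(k),\qquad k\ge1,
\]
where $\xi_k\sim N(0,1)$ and $x_k\sim N(0,\gamma(k)^2)$ are all independent. We call $(\gamma,\sigma)$ a \emph{problem}. For a given operator, every sequence $\sigma$ arises from some noise spectrum.

Cutting off after $m\ge1$ coefficients gives $\hat x_m=\sum_{k\le m}\tilde x_ku_k$, with loss
\[
L(m):=\|\hat x_m-x\|^2=S(m)+B(m),\qquad S(m):=\sum_{k\le m}\sigma(k)^2\xi_k^2,\quad B(m):=\sum_{k>m}x_k^2.
\]
A \emph{rule} $\hat m$ is a measurable $\N$-valued function of the data and of an independent random variable. It may use the operator and the class of problems under consideration, but not the problem itself. For $\alpha>0$ we measure it by
\[
K_\alpha(\hat m):=\Big(\frac{\E[L(\hat m)^{\alpha/2}]}{\inf_m\E[L(m)^{\alpha/2}]}\Big)^{1/\alpha},\qquad
\bar K_\alpha(\hat m):=\E\Big[\Big(\frac{L(\hat m)}{\inf_mL(m)}\Big)^{\alpha/2}\Big]^{1/\alpha}.
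\]
The first is the constant in \eqref{eq:BR}, with the oracle now ranging over all cut-offs. The second is the normalized $\alpha$-th moment of the efficiency. Throughout, $J_\alpha$ stands for either of them.

\subsection{Assumptions}

The energies of signal and noise per unit of $\log k$ are
\[
F(k):=k\gamma(k)^2,\qquad G(k):=k\sigma(k)^2.
\]
Fix $0<p\le q<\infty$.

\begin{definition}
A \emph{profile} is a pair $(f,g)$ of positive functions on $\R$ such that all difference quotients of $-\log f$ and of $\log g$ lie in $[p,q]$. It is \emph{convex} if $\log f$ and $\log g$ are convex.
\end{definition}

\begin{assumption}\label{ass}
For some convex profile we have $F(k)=f(\log k)$ and $G(k)=g(\log k)$ for all $k$. Moreover, $\gamma(N)\ge\sigma(N)$.
\end{assumption}

We write $\cP_N$ for the class of these problems. The bounds $p,q$ play the role of the growth constants of Bauer and Rei{\ss}, and convexity is an additional requirement. The condition at $N$ says that the signal dominates the first $N$ coefficients, so $N\to\infty$ is the small noise limit.

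\begin{example}
Let $\gamma(k)^2=\sum_ic_ik^{-2\mu_i}$ and $\sigma(k)^2=\sum_i\delta_i^2k^{2\nu_i}$ be finite sums with positive coefficients, where all $2\mu_i-1$ and $2\nu_i+1$ lie in $[p,q]$. Sums of log-convex functions are log-convex, so the problem belongs to $\cP_N$ when the $\delta_i$ are small. The class thus allows any number of independent noise sources of different levels and colours.
\end{example}

\subsection{Choosing the regularization parameter}

Let $\ell:\N\to\N$ be a strictly increasing subsampling function and $\chi:\N\to(0,\infty)$ a weight. With $I_n:=\{k:\ell(n)<k\le\ell(n+1)\}$, the rule of Bauer and Rei{\ss} is $\ell(n^*)$, where
\begin{equation}\label{eq:rule}
n^*:=\argmin_{n\ge1}\chi(n)D(n),\qquad D(n):=\|\hat x_{\ell(n+1)}-\hat x_{\ell(n)}\|^2=\sum_{k\in I_n}\tilde x_k^2.
\end{equation}
Ties go to the smallest index.

\begin{definition}\label{def:rule}
We denote by $m^*$ the rule \eqref{eq:rule} with $\chi=1$ and
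\[
\ell(1)\ge3,\qquad \ell(n+1)=\ell(n)+\lceil\ell(n)/\log\ell(n)\rceil,
\]
and we put $r:=\ell(2)-\ell(1)$.
\end{definition}

The block sizes are nondecreasing, so $r\ge3$ is the smallest of them. For $\ell(1)=3$ the grid is $3,6,10,15,21,28,37,48,\ldots$ It does not depend on $p$, $q$, $N$ or the operator.

For comparison we also need a choice that knows the noise. With the same grid and $\Delta(n):=\sum_{k\in I_n}\sigma(k)^2$, let $m^\circ=\ell(n^\circ)$, where $n^\circ$ minimizes $\max\{D(n)-\Delta(n),\Delta(n)\}$.

\subsection{Intuition for the proof}

The best cut-off lies where $f$ and $g$ cross. The data reveal only $f+g$, and quasi-optimality finds the minimum of this sum. For two exponentials whose rates have ratio $\rho$, confusing these two points costs the factor $\kappa(\rho)$. Convex profiles are no worse, because $f$ can be replaced by a chord and $g$ by a tangent on the logarithmic scale.

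Suppose that the minimum of $f+g$ lies at $0$ and the crossing to its right. Then the cost does not involve the values of $f$ on the negative half-line. We use this freedom to make $f+g$ even. Reflection then exchanges signal and noise and moves the crossing to the left, while the law of the data stays the same. No rule can do better than to choose the centre. The construction works because the extended $f$ turns out to be log-convex again, with no room to spare at $0$.

\section{The mathematical analysis}\label{sec:analysis}

\subsection{The limiting risk}

The risk function of a profile is
\[
R(t):=\int_t^\infty f(u)\,du+\int_{-\infty}^tg(u)\,du.
\]
It tends to infinity at both ends, and $R'=g-f$ is strictly increasing. Its only minimizer is therefore the point $t^\#$ with $f(t^\#)=g(t^\#)$. We put $R_\#:=R(t^\#)$.

The basic case is $(be^{-at},ae^{bt})$ with $a,b>0$, whose sum is minimal at $0$. Its risk function $R_0$ is minimal at $\log(b/a)/(a+b)$, and substitution gives
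\begin{equation}\label{eq:exp}
R_0(t)=\frac ba\,e^{-at}+\frac ab\,e^{bt},\qquad \frac{R_0(0)}{\min R_0}=\kappa(b/a)^2.
\end{equation}
From \eqref{eq:kappa} we obtain $\kappa(1)=1$, $\kappa(1/\rho)=\kappa(\rho)$ and
\[
(1+\rho)^2\,\frac{d}{d\rho}\log\kappa(\rho)^2=2\tanh(\log\rho)-\log\rho.
\]
Hence $\kappa$ increases on $[1,\rho_*]$ and decreases afterwards, where $\log\rho_*$ is the positive root of $y=2\tanh y$. Numerically, $\rho_*\approx6.787$. We set
\[
\kappa_{p,q}:=\kappa\big(\min\{q/p,\rho_*\}\big)\le\kappa(\rho_*)=\kappa_*.
\]

\begin{lemma}\label{lem:upper}
For a convex profile, $f+g$ has a unique minimizer $t^*$, and $R(t^*)\le\kappa_{p,q}^2R_\#$.
\end{lemma}

\begin{lemma}\label{lem:mirror}
Let $p\le a\le b\le q$ and define
\[
g(t):=ae^{bt},\qquad
f(t):=\begin{cases}be^{-at},&t\ge0,\\ be^{-a|t|}+2a\sinh(b|t|),&t<0.\end{cases}
\]
Then $(f,g)$ is a convex profile, $f+g$ is even, $t^\#\ge0$, and $R(0)=\kappa(b/a)^2R_\#$.
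\end{lemma}

To transfer these statements to the statistical model we use the following notion. It does not require convexity.

\begin{definition}\label{def:conv}
Problems $(\gamma_j,\sigma_j)$ \emph{converge} to a profile $(f,g)$ with centres $\tau_j\to\infty$ if two conditions hold.
\begin{enumerate}
\item[(C1)] For some $C\ge1$, all $j$ and all $k\le k'$, both $F_j(k)/F_j(k')$ and $G_j(k')/G_j(k)$ lie between $C^{-1}(k'/k)^p$ and $C(k'/k)^q$.
\item[(C2)] For some $c_j>0$, both $F_j(k)/f(\log k-\tau_j)$ and $G_j(k)/g(\log k-\tau_j)$ equal $c_j(1+o(1))$, uniformly for $\log k-\tau_j$ in any bounded set.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:limit}
Let $(\gamma_j,\sigma_j)$ converge to $(f,g)$ with centres $\tau_j$.
\begin{enumerate}
\item[(i)] For all $\alpha,M>0$ and every sequence of rules $\hat m_j$,
\[
J_\alpha(\hat m_j)^\alpha\ge R_\#^{-\alpha/2}\,\E\big[(R(\log\hat m_j-\tau_j)\wedge M)^{\alpha/2}\big]-o(1).
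\]
\item[(ii)] The rule $m^*$ is almost surely well defined. If $f+g$ has a unique minimizer $t^*$, then $\log m^*-\tau_j\to t^*$ in probability, and $J_\alpha(m^*)\to(R(t^*)/R_\#)^{1/2}$ for $0<\alpha<r$.
\item[(iii)] The choice $m^\circ$ is almost surely well defined, and $J_\alpha(m^\circ)\to1$ for $0<\alpha<r$.
\end{enumerate}
\end{proposition}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $0<p\le q<\infty$, and let $\cP_N$ be the class of Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] For every $\alpha>0$, with the infimum taken over all rules,
\[
\liminf_{N\to\infty}\ \inf_{\hat m}\ \sup_{\cP_N}J_\alpha(\hat m)\ge\kappa_{p,q}.
\]
\item[(b)] For $0<\alpha<r$, quasi-optimality attains this bound:
\[
\lim_{N\to\infty}\ \sup_{\cP_N}J_\alpha(m^*)=\kappa_{p,q}.
\]
\item[(c)] For $0<\alpha<r$, knowledge of $\sigma$ gives $\lim_{N\to\infty}\sup_{\cP_N}J_\alpha(m^\circ)=1$.
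\item[(d)] The bound in (a) already holds over two problems of $\cP_N$ whose data have the same law. If $\limsup_N\sup_{\cP_N}J_\alpha(\hat m_N)\le\kappa_{p,q}$ for some $\alpha>0$, then $\hat m_N/m^*\to1$ in probability under these laws.
\end{enumerate}
\end{theorem}

Thus $\kappa_{p,q}$ is the exact asymptotic price of not knowing the noise variances. Two-step procedures, likelihood methods and estimates of the noise from high frequencies are all covered by (a). They cannot improve on the worst case of $m^*$, even if they are told $p$ and $q$. By (d), a rule that matches this worst case must imitate quasi-optimality on the hardest data.

Some condition beyond the growth bounds is needed for a universal constant.

\begin{proposition}\label{prop:noconv}
Let $q\ge3p$, and define $\cP_N'$ like $\cP_N$, but without convexity. For every $\alpha>0$,
\[
\liminf_{N\to\infty}\ \inf_{\hat m}\ \sup_{\cP'_N}J_\alpha(\hat m)\ge2^{-1-1/\alpha}\sqrt{\log(2q/p)}.
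\]
\end{proposition}

\subsection{Weights and subsampling}

One of the two problems behind Theorem \ref{thm:main}(a) has coloured noise. One might hope to do better in the standard example of white noise and power laws,
\begin{equation}\label{eq:power}
\lambda(k)=k^{-\nu},\qquad\eps(k)=\delta,\qquad\gamma(k)=k^{-\mu},\qquad \nu>0,\ \mu>1/2.
\end{equation}
Put $a=2\mu-1$ and $b=2\nu+1$. As $\delta\to0$, these problems converge to $(e^{-at},e^{bt})$, with centres given by $\delta^2=e^{-(a+b)\tau}$. By Proposition \ref{prop:limit} and \eqref{eq:exp}, we have $J_\alpha(m^*)\to\kappa(b/a)\le\kappa_*$ for $\alpha<r$. No member of the family \eqref{eq:rule} has a smaller worst case.

\begin{theorem}\label{thm:weights}
Consider \eqref{eq:power} and let $\alpha>0$. Let $\ell$ and $\chi$ be independent of $\delta$ and $\mu$, and suppose that the minimum in \eqref{eq:rule} is almost surely attained for all parameter values considered.
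\begin{enumerate}
\item[(a)] Fix $\nu$, on which $\ell$ and $\chi$ may depend. If $\ell(n+1)/\ell(n)\to1$, then
\[
\sup_{\mu>1/2}\ \limsup_{\delta\to0}J_\alpha(\ell(n^*))\ge\kappa_*.
\]
\item[(b)] If $\ell$ is also independent of $\nu$ and $\ell(n+1)/\ell(n)\not\to1$, then the supremum of this limit superior over $\mu$ and $\nu$ is infinite.
\end{enumerate}
\end{theorem}

No regularity is required of the weight or of the block sizes. In particular, the theorem applies to $\chi(n)=(\sum_{k\le\ell(n)}\lambda(k)^{-2})^{-1/2}$, the version of hardened balancing \citep{Bauer} treated by Bauer and Rei{\ss}.

\section{Application}\label{sec:appl}

Let $\lambda(k)=k^{-3}$, fix a large $m_0$ and write $z=k/m_0$. Lemma \ref{lem:mirror} with $a=1$ and $b=7$ produces the following two problems.
\[
\begin{array}{l|cc|cc}
&\multicolumn{2}{c|}{z\le1}&\multicolumn{2}{c}{z\ge1}\\
&F&G&F&G\\ \hline
\text{first problem}&z^{-7}+7z-z^7&z^7&7z^{-1}&z^7\\
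\text{second problem}&z^{-7}&7z&z^{-7}&z^7+7z^{-1}-z^{-7}
\end{array}
\]
The first has white noise with $\eps(k)^2=m_0^{-7}$. The second has coloured noise with the same limiting level as $k\to\infty$, so knowing that level would not help. The sums $F+G$ agree, and no test can tell the problems apart.

The best cut-offs are asymptotically $7^{1/8}m_0\approx1.275\,m_0$ and $7^{-1/8}m_0\approx0.784\,m_0$. Quasi-optimality chooses $m_0(1+o_\PP(1))$ and loses the factor $\kappa(7)\approx1.0671$ in both problems. Every other rule loses asymptotically at least as much in one of them.

Narrower ranges of exponents reduce the price as follows.
\[
\begin{array}{c|cccccc}
q/p&1&2&3&4&5&\ge\rho_*\\ \hline
\kappa_{p,q}&1&1.025&1.047&1.059&1.065&1.067
\end{array}
\]

\section{Perspectives}\label{sec:persp}

Our lower bounds concern the choice of a cut-off. They do not apply to estimators that shrink the coefficients gradually, for which the natural benchmark is the Bayes risk. The exact price of unknown noise for that benchmark remains open, as does the speed of convergence in Theorem \ref{thm:main}(b).

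The two-point construction also uses that a Gaussian signal and Gaussian noise enter the data only through the sum of their variances. It would be interesting to know for which non-Gaussian priors the price stays above one.

\section{Proofs}\label{sec:proofs}

We begin with a bound on the extremes of a family of chi-square variables.

\begin{lemma}\label{lem:chi}
Let $d_iZ_i$ be chi-square distributed with $d_i\ge d\ge1$ degrees of freedom, and let $\sum_i2^{-d_i/2}\le\Sigma<\infty$. Then $\sup_iZ_i$ has finite moments of all orders, and $1/\inf_iZ_i$ has finite moments of all orders below $d/2$. The bounds depend only on $d$, $\Sigma$ and the order.
\end{lemma}

\begin{proof}
Put $w=ze^{1-z}$. By Chernoff's inequality, $w^{d_i/2}$ bounds $\PP(Z_i\le z)$ for $z<1$ and $\PP(Z_i\ge z)$ for $z>1$. When $w\le1/2$, these bounds sum to at most $\Sigma(2w)^{d/2}$. This is of order $z^{d/2}$ as $z\to0$ and exponentially small as $z\to\infty$.
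\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
The exponential of a convex function that is constant on no interval is strictly convex. So $f+g$ is strictly convex, and it tends to infinity at both ends. Its minimizer is therefore unique, and we translate it to $0$.

If $t^\#=0$, there is nothing to prove. The reflection
\begin{equation}\label{eq:reflect}
(f,g)\mapsto(g(-\,\cdot),f(-\,\cdot))
\end{equation}
preserves convex profiles and turns $R$ into $R(-\,\cdot)$. We may therefore assume $t^\#>0$, so that $f_0:=f(0)>g_0:=g(0)$.

Let $b$ be the right derivative of $\log g$ at $0$, and let $a:=\log(f_0/f(t^\#))/t^\#$. Both lie in $[p,q]$. Convexity gives
\[
g(t)\ge g_0e^{bt}\ \text{ on }\R,\qquad
f(t)\le f_0e^{-at}\ \text{ on }[0,t^\#],\qquad
f(t)\ge f_0e^{-at}\ \text{ on }[t^\#,\infty).
\]
The right derivative of $f+g$ at $0$ is nonnegative and at most $bg_0-af_0$. Hence $af_0\le bg_0$, and in particular $1<b/a\le q/p$.

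Put $\tilde R(t):=f_0e^{-at}/a+g_0e^{bt}/b$. The three comparisons yield $R_\#\ge\tilde R(t^\#)$ and
\[
0\le R(0)-R_\#=\int_0^{t^\#}(f-g)\le\tilde R(0)-\tilde R(t^\#).
\]
It follows that $R(0)/R_\#\le\tilde R(0)/\min\tilde R$.

Let $t_1:=\log(af_0/(bg_0))/(a+b)\le0$. Since $f_0>g_0$, the function $\tilde R$ decreases on $(-\infty,0]$, so $\tilde R(0)\le\tilde R(t_1)$. Finally, $\tilde R(t_1+\cdot)$ is a multiple of $R_0$. By \eqref{eq:exp},
\[
R(0)/R_\#\le\tilde R(t_1)/\min\tilde R=\kappa(b/a)^2\le\kappa_{p,q}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mirror}]
We have $f(t)+g(t)=be^{-a|t|}+ae^{b|t|}$, which is even. For $s\ge0$ put $\varphi(s):=f(-s)=be^{-as}+ae^{bs}-ae^{-bs}$. Expanding gives
\[
\varphi\varphi''-(\varphi')^2=ab(a+b)^2e^{(b-a)s}-ab(b-a)^2e^{-(a+b)s}-4a^2b^2.
\]
The right-hand side vanishes at $s=0$ and is nondecreasing in $s$. Hence $\varphi'/\varphi$ is nondecreasing. It equals $a$ at $0$ and tends to $b$. So $(\log f)'$ is continuous and nondecreasing on $\R$, with values in $[-b,-a]$, and $(f,g)$ is a convex profile.

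On $[0,\infty)$ we have $R=R_0$, and $t^\#=\log(b/a)/(a+b)\ge0$. Now apply \eqref{eq:exp}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Rescaling the data, we may assume $c_j=1$. We drop the index $j$ and take it large. Constants in $\lesssim$ and $\asymp$ do not depend on $j$. Write $t(m):=\log m-\tau$, $V:=F+G$ and $m_0:=\lceil e^\tau\rceil$. By (C1) and (C2),
\begin{equation}\label{eq:V}
F(m_0)\asymp G(m_0)\asymp1,\qquad V(m)\gtrsim e^{p|t(m)|},\qquad V(k)\asymp V(m)\ \text{ for }m\le k\le2m.
\end{equation}

\emph{Step 1: bounds on the loss.} Put $\eta_k:=x_k/\gamma(k)$ and
\[
\Theta:=\sup_{i\ge0}\,2^{-i}\sum_{2^i\le k<2^{i+1}}(\xi_k^2+\eta_k^2).
\]
The law of $\Theta$ does not depend on $j$, and all its moments are finite by Lemma \ref{lem:chi}. Splitting the sums into dyadic blocks and using (C1), we find
\[
S(m)\lesssim\Theta\,G(m)\sum_{2^i\le m}(2^i/m)^p\lesssim\Theta\,G(m),\qquad
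B(m)\lesssim\Theta\,F(m)\sum_{2^{i+1}>m}(m/2^i)^p\lesssim\Theta\,F(m).
\]
Thus, simultaneously for all $m$,
\begin{equation}\label{eq:env}
L(m)\lesssim\Theta\,V(m).
\end{equation}
Distinguishing $m\ge2m_0$ from $m<2m_0$ also gives
\[
\inf_mL(m)\gtrsim\min\Big\{\frac1{m_0}\sum_{m_0<k\le2m_0}\xi_k^2,\ \frac1{m_0}\sum_{2m_0<k\le3m_0}\eta_k^2\Big\}.
\]
Since $m_0\to\infty$, Lemma \ref{lem:chi} shows that each moment of $1/\inf_mL(m)$ is bounded for large $j$.

\emph{Step 2: the limit of the loss.} Fix $t$ and let $m=\lfloor e^{\tau+t}\rfloor$. In $\E S(m)=\sum_{k\le m}G(k)/k$ and $\E B(m)=\sum_{k>m}F(k)/k$, the terms with $|t(k)|\le T$ form Riemann sums by (C2). For $T>|t|$, the remaining terms contribute $O(e^{-pT})$ by (C1). Hence
\[
\E S(m)\to\int_{-\infty}^tg,\qquad \E B(m)\to\int_t^\infty f.
\]
Each variance is at most twice the mean times the largest term of the mean. By (C1) this term is $O(m^{-\min\{p,1\}})$, so $S(m)$ and $B(m)$ converge in probability. They are monotone in $t$ and their limits are continuous, so the convergence is uniform on bounded $t$-intervals.

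For $|t(m)|\ge T$, the loss is at least the smaller of $S(\lfloor e^{\tau+T}\rfloor)$ and $B(\lfloor e^{\tau-T}\rfloor)$. The limits of both exceed any given $M$ when $T$ is large, and then $R>M$ outside $(-T,T)$ as well. Consequently, for every $M$,
\begin{equation}\label{eq:lln}
\sup_{m\ge1}\big|L(m)\wedge M-R(t(m))\wedge M\big|\to0\quad\text{in probability}.
\end{equation}
This implies
\begin{equation}\label{eq:oracle}
\inf_mL(m)\to R_\#\ \text{ in probability},\qquad \inf_m\E[L(m)^{\alpha/2}]\to R_\#^{\alpha/2}.
\end{equation}
In the second limit, the lower bound follows from the first limit and Fatou's lemma. For the upper bound take $m=\lfloor e^{\tau+t^\#}\rfloor$, where \eqref{eq:env} provides uniform integrability.

To prove (i), bound $L(\hat m)$ from below by $L(\hat m)\wedge M$ and apply \eqref{eq:lln}, \eqref{eq:oracle} and bounded convergence. For $\bar K_\alpha$, first restrict to the event $\inf_mL(m)\le R_\#+\epsilon$ and then let $\epsilon\to0$.

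\emph{Step 3: bounds on the selected index.} The variables $\zeta_k:=\tilde x_k(k/V(k))^{1/2}$ are independent and standard normal. Put
\[
d_n:=|I_n|,\qquad Z_n:=\frac1{d_n}\sum_{k\in I_n}\zeta_k^2,\qquad \Xi:=\frac{1+\sup_nZ_n}{\inf_nZ_n}.
\]
We have $d_n\ge r$ and $d_n\ge(n+2)/\log(n+2)$. By Lemma \ref{lem:chi} and H\"older's inequality, $\Xi$ has finite moments of all orders below $r/2$. Its law does not depend on $j$.

Since $\ell(n+1)\le2\ell(n)$ and $d_n\asymp\ell(n)/\log\ell(n)$,
\[
D(n)\asymp V(\ell(n))\,Z_n/\log\ell(n).
\]
For each fixed problem this tends to infinity almost surely, by (C1). So $m^*$ is well defined.

Write $t_n:=t(\ell(n))$ and fix $\epsilon\in(0,1)$. By \eqref{eq:V} we have $\tau^{-1}\log\ell(n)\le1+|t_n|\lesssim V(\ell(n))^\epsilon$, and therefore
\[
\tau D(n)\gtrsim V(\ell(n))^{1-\epsilon}\inf_iZ_i\quad\text{for all }n.
\]
The first index $n_0$ with $t_{n_0}\ge0$ satisfies $t_{n_0}\le\log2$, so $\tau D(n_0)\lesssim\sup_iZ_i$. The inequality $D(n^*)\le D(n_0)$ now yields
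\begin{equation}\label{eq:tight}
V(m^*)\lesssim\Xi^{1/(1-\epsilon)}.
\end{equation}
By \eqref{eq:V}, the variables $t(m^*)$ are tight.

Given $\alpha<r$, choose $\epsilon$ and $\beta>\alpha/2$ with $\beta/(1-\epsilon)<r/2$. Then \eqref{eq:env}, \eqref{eq:tight}, the last conclusion of Step 1 and H\"older's inequality show that $L(m^*)$ and $L(m^*)/\inf_mL(m)$ have bounded $\beta$-th moments. Their powers of order $\alpha/2$ are thus uniformly integrable.

\emph{Step 4: the limit of the criterion.} Fix $T$. Uniformly over the indices with $|t_n|\le T$, we have $\tau(t_{n+1}-t_n)\to1$ and $\tau\sum_{k\in I_n}k^{-1}\to1$. There are $O(\tau)$ such indices, and for them
\[
\E[\tau D(n)]=f(t_n)+g(t_n)+o(1),\qquad \operatorname{Var}(\tau D(n))=O(\tau e^{-\tau}).
\]
Chebyshev's inequality and a union bound give
\[
\max_{|t_n|\le T}\big|\tau D(n)-f(t_n)-g(t_n)\big|\to0\quad\text{in probability}.
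\]
The mesh of $(t_n)$ in $[-T,T]$ tends to zero, $t(m^*)$ is tight, and the minimizer $t^*$ is unique. Hence $t(m^*)\to t^*$ in probability, and $L(m^*)\to R(t^*)$ in probability by \eqref{eq:lln}. Uniform integrability and \eqref{eq:oracle} complete the proof of (ii).

For (iii), the criterion defining $m^\circ$ lies between $D(n)/2$ and $D(n)+\Delta(n)$, and $\tau\Delta(n_0)\lesssim1$. So Step 3 applies unchanged. In Step 4 the limit $f+g$ is replaced by $\max\{f,g\}$, whose unique minimizer is $t^\#$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take the profile of Lemma \ref{lem:mirror} with $b/a=\min\{q/p,\rho_*\}$. Put $\tau:=\log N+t^\#$ and $t(k):=\log k-\tau$. Define two problems by
\[
F_+(k)=f(t(k)),\quad G_+(k)=g(t(k)),\qquad F_-(k)=g(-t(k)),\quad G_-(k)=f(-t(k)).
\]
Since $t(N)=-t^\#\le0$, we have $F_+(N)\ge G_+(N)$ and $F_-(N)=G_-(N)$. So both belong to $\cP_N$. They converge to $(f,g)$ and to its reflection \eqref{eq:reflect}, with risk functions $R$ and $R(-\,\cdot)$.

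Because $f+g$ is even, $F_++G_+=F_-+G_-$. The data therefore have the same law in both problems, and so does $\hat t:=t(\hat m_N)$ for any rules $\hat m_N$. Put $M:=2^{2/\alpha}R(0)$ and
\[
H(t):=\tfrac12(R(t)\wedge M)^{\alpha/2}+\tfrac12(R(-t)\wedge M)^{\alpha/2}.
\]
Averaging Proposition \ref{prop:limit}(i) over the two problems gives
\begin{equation}\label{eq:two}
\max_\pm J_\alpha(\hat m_N)^\alpha\ge R_\#^{-\alpha/2}\,\E[H(\hat t)]-o(1).
\end{equation}

The function $R(t)=\int_0^\infty(f(t+u)+g(t-u))\,du$ is log-convex by H\"older's inequality, and it is constant on no interval. Hence $R^{\alpha/2}$ is strictly convex, and $\frac12(R(t)^{\alpha/2}+R(-t)^{\alpha/2})$ increases strictly with $|t|$. Where the truncation at $M$ is active, $H\ge R(0)^{\alpha/2}+\frac12R_\#^{\alpha/2}$. Altogether,
\begin{equation}\label{eq:H}
H\ge R(0)^{\alpha/2},\qquad \inf_{|t|\ge\epsilon}H(t)>R(0)^{\alpha/2}\quad\text{for every }\epsilon>0.
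\end{equation}
Since $R(0)/R_\#=\kappa_{p,q}^2$, part (a) follows from \eqref{eq:two}.

(d) If the rules $\hat m_N$ attain the bound, then \eqref{eq:two} and \eqref{eq:H} force $\hat t\to0$ in probability. The even, strictly convex function $f+g$ is minimal at $0$. So $t(m^*)\to0$ in probability as well, by Proposition \ref{prop:limit}(ii).

(b), (c) Take any $N_j\to\infty$ and any problems in $\cP_{N_j}$, with profiles $(f_j,g_j)$. Let $\tau_j\ge\log N_j$ be the crossing point of $f_j$ and $g_j$, and put $c_j:=f_j(\tau_j)$. The logarithms of $f_j(\tau_j+\cdot)/c_j$ and $g_j(\tau_j+\cdot)/c_j$ vanish at $0$ and are $q$-Lipschitz. By the Arzel\`a--Ascoli theorem they converge locally uniformly along a subsequence, and the limit defines a convex profile. Condition (C1) holds with $C=1$.

Along this subsequence, Proposition \ref{prop:limit} and Lemma \ref{lem:upper} give $\lim J_\alpha(m^*)\le\kappa_{p,q}$ and $\lim J_\alpha(m^\circ)=1$. As the problems were arbitrary, this proves (c) and the upper bound in (b). The lower bound in (b) is contained in (a).
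\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noconv}]
Start from Lemma \ref{lem:mirror} with $a=p$ and $b=q$. At $t_1:=\log(2q/p)/(p+q)>t^\#$ we have $g(t_1)=2f(t_1)$. For $s>t_1$ redefine
\[
f(s):=f(t_1)e^{-q(s-t_1)},\qquad f(-s):=f(s)+2p\sinh(qs).
\]
Then $f$ is continuous, $f+g$ is still even, and $t^\#>0$ is unchanged.

For $s>t_1$ write $f(-s)=z_1+z_2$, with $z_1=pe^{qs}$ and $z_2=f(s)-pe^{-qs}$. The second term is a nonnegative multiple of $e^{-qs}$, and $z_2\le z_1/2$. The logarithmic derivative of $f(-s)$ is thus $q(z_1-z_2)/(z_1+z_2)\in[q/3,q]$. Since $q\ge3p$, the pair $(f,g)$ is a profile.

We have $R_\#\le R(t_1)=3f(t_1)/q$ and $R(0)\ge t_1f(t_1)$. Hence $R(0)/R_\#\ge qt_1/3\ge\frac14\log(2q/p)$. The derivation of \eqref{eq:two} did not use convexity, so it applies in $\cP_N'$. As $R$ decreases on $(-\infty,0]$, we have $H\ge\frac12R(0)^{\alpha/2}$. The claim follows.
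\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
We use the parameters $a,b,\tau$ introduced after \eqref{eq:power}. Put $h_n:=\log(\ell(n+1)/\ell(n))$, and let $U_a(\tau):=\log\ell(n^*)-\tau$. The limiting risk is $R(t)=e^{-at}/a+e^{bt}/b$, with $t^\#=0$.

(b) There is an $h>0$ with $h_n\ge h$ infinitely often. Let $\tau\to\infty$ through the midpoints of the corresponding intervals $[\log\ell(n),\log\ell(n+1)]$. Then $|U_a(\tau)|\ge h/2$. For $a=b$ we have $R(t)/R_\#=\cosh(bt)$, so Proposition \ref{prop:limit}(i) gives the lower bound $\cosh(bh/2)^{1/2}$. Now let $b\to\infty$.

(a) We may assume that the limit superior is finite for every $a>0$. By Proposition \ref{prop:limit}(i), $U_a(\tau)$ is then bounded in probability as $\tau\to\infty$, for every $a$. That proposition involves only the law of the selected index. We may therefore generate the data for all $a$ and $\tau$ from one standard normal sequence $(\zeta_k)$. Up to a factor that does not depend on $n$, the criterion becomes
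\[
Q_n^a(\tau):=\chi(n)\sum_{k\in I_n}\frac{\zeta_k^2}{k}\big(e^{-a(\log k-\tau)}+e^{b(\log k-\tau)}\big).
\]
Put $W_a(\tau):=\log\inf_nQ_n^a(\tau)$. Almost surely $W_a(0)$ is finite, because the infimum is attained. Every $\log Q_n^a$ has derivative in $[-b,a]$, so the difference quotients of $W_a$ lie in $[-b,a]$ as well.

From now on let $a=\rho_*b$ and $\theta:=a/(a+b)>1/2$. We first use rough priors to bound the growth of $W_a$. For $0<a'<a$ and $y\in\R$,
\[
e^{-ay}+e^{by}\le e^{a|y|}(e^{-a'y}+e^{by}).
\]
Evaluating $Q^a_n(T)$ at the index selected for $a'$, we obtain, as $T\to\infty$,
\[
W_a(T)\le W_{a'}(T)+a\big(|U_{a'}(T)|+\sup_nh_n\big)\le a'T+O_\PP(1).
\]
The variables $(W_a(T)-W_a(0))/T$ are bounded and $a'$ is arbitrarily small. Hence
\begin{equation}\label{eq:W}
\limsup_{T\to\infty}\E\big[(W_a(T)-W_a(0))/T\big]\le0.
\end{equation}

Next we differentiate $W_a$. By Fubini's theorem, almost surely the infimum is attained for almost every $\tau$. If $W_a$ is differentiable at such a point, its derivative equals that of $\log Q^a_{n^*}$, since this function touches $W_a$ from above. With $\Lambda(y):=e^y/(1+e^y)$, that derivative is a weighted average of
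\[
a-(a+b)\Lambda\big((a+b)(\log k-\tau)\big),\qquad k\in I_{n^*}.
\]
Writing $\Pi(\tau):=\Lambda((a+b)U_a(\tau))$ and using $\Lambda'\le1$, we get
\[
W_a'(\tau)\ge(a+b)(\theta-\Pi(\tau))-(a+b)^2h_{n^*}.
\]
Here $\E h_{n^*}\to0$ as $\tau\to\infty$, because $h_n\to0$ and $n^*\to\infty$ in probability. Integrating over $[0,T]$ and using \eqref{eq:W}, we find $\limsup_{\tau\to\infty}\E\,\Pi(\tau)\ge\theta$. Along some sequence $\tau_j\to\infty$, therefore, $U_a(\tau_j)$ converges in law to a real variable $U$ such that $\Pi_\infty:=\Lambda((a+b)U)$ has mean at least $\theta$.

Finally, in terms of $\pi=\Lambda((a+b)t)$,
\[
\frac{R(t)}{R_\#}=\Phi(\pi):=\frac{w(\pi)}{\pi^\theta(1-\pi)^{1-\theta}},\qquad w(\pi):=\theta\pi+(1-\theta)(1-\pi).
\]
The convexity of $z\mapsto z^{-2}$ gives
\[
(\log\Phi)''(\pi)=\frac\theta{\pi^2}+\frac{1-\theta}{(1-\pi)^2}-\frac{(2\theta-1)^2}{w(\pi)^2}\ge\frac{1-(2\theta-1)^2}{w(\pi)^2}>0.
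\]
So $\Phi^{\alpha/2}$ is convex. It is minimal at $1/2$ and hence increases on $[1/2,1)$. Proposition \ref{prop:limit}(i) with $M\to\infty$ and Jensen's inequality yield, along $\tau_j$,
\[
\liminf_jJ_\alpha(\ell(n^*))^\alpha\ge\E[\Phi(\Pi_\infty)^{\alpha/2}]\ge\Phi(\E\,\Pi_\infty)^{\alpha/2}\ge\Phi(\theta)^{\alpha/2}.
\]
Substituting $\theta=\rho_*/(1+\rho_*)$ shows that $\Phi(\theta)=\kappa(\rho_*)^2=\kappa_*^2$.
\end{proof}

\end{document}
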